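\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\Time}{\mathrm{Time}}
\newcommand{\speed}{\mathrm{speed}}

\title{Speculative Decoding When Drafting Takes Time:\\ Asymptotically Tight Speed Limits on I.I.D.\ Token Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

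\begin{document}
\maketitle

\begin{abstract}
Pankratov and Alistarh showed that a verifier with latency $T$ and capacity $P$ produces about $\log P/(\mu T)$ tokens per unit time under optimal deterministic drafting, where $\mu$ is its expected entropy. Their drafter costs nothing. We determine the speed limit when drafter calls take time. We consider a fixed finite family of models with positive latencies and common capacity $P$, called one at a time, whose outputs are i.i.d.\ across prefixes. Provided the drafters leave some uncertainty about the next token, the best speed at which any adaptive algorithm can reproduce the verifier's sampled text is $\log P/\Phi+O(1)$. The constant $\Phi\ge\mu T$ is the value of an explicit finite optimization problem. It can exceed $\mu T$ by an arbitrarily large factor, even with a perfect drafter. When each drafter subsumes the cheaper ones, we prove $J^2/2\le\Phi\le J^2$, where $J=\sum\sqrt{\Delta c\,\Delta h}$ is summed along the lower convex hull of the latency--entropy points. Both constants are best possible. For arbitrary lossless samplers, and drafters that do not determine the target distribution, the same formula holds to first order with KL divergences in place of entropies.
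\end{abstract}

\section{Introduction}

Speculative decoding \citep{stern2018,leviathan2023,chen2023} shortens the generation time of a large language model (LLM) while preserving its output distribution. A cheap \textbf{drafter} proposes a tree of continuations, and the \textbf{target} model checks up to $P$ nodes of that tree in one call of latency $T$.

\citet{pankratov2025} identified the limit of this method for deterministic drafting. If next-token distributions are i.i.d.\ across prefixes, with expected entropy $\mu$, then the best tree consists of the $P$ most probable nodes and yields about $\log P/\mu$ tokens per call. Their drafter obtains this tree for free. They observe that their timing simplifications change the runtime by a constant factor, which they do not determine.

The cost of finding the tree matters. If the tree grows by one level per drafter call, as in EAGLE-2 \citep{li2024}, a drafter of latency $c\le T$ caps the speed at $1/c$ tokens per unit time, however large $P$ is. One can do better by speculating for the drafter as well, and systems with several layers of drafters do so \citep{spector2023,chen2024,mohri2025}. A general algorithm may interleave calls to many models in any order, and may choose that order from the answers it receives. We ask how fast the best such algorithm is.

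\paragraph{Contributions.}
We keep the i.i.d.\ assumption and the sequential calls of \citet{pankratov2025}, and give every model a positive latency and capacity $P$. For a set $S$ of drafters, let $h(S)$ be the conditional entropy of the next token given their outputs. We assume it is always positive. Our main result (Theorem~\ref{th:main}) is that, for a fixed family of models, the best speed of any algorithm that reproduces the target's sampled text is
\[
\speed(P)=\frac{\log P}{\Phi}+O(1),\qquad
\Phi=\min_a\frac{c(a)}{\one^{\top}A^{-1}\one}.
\]
Here $a=(a_1,\dots,a_m)$ is a sequence of drafter calls followed by one target call, $c(a)$ is its total latency, and $A$ is the lower triangular matrix with entries $A_{ts}=h(\{a_s,\dots,a_{t-1}\})$. Thus logarithmic growth survives the cost of drafting, with coefficient $1/\Phi$ in place of $1/(\mu T)$. A fixed periodic order of calls attains this speed, so adapting the order gains only $O(1)$.

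We then evaluate $\Phi$ for \emph{nested} families, in which each drafter makes the cheaper ones redundant. Plot entropy against latency for all models, and let $J$ be the sum of $\sqrt{\Delta c\,\Delta h}$ over the edges of the lower convex hull. Theorem~\ref{th:nested} states that
\[
\tfrac12J^2\le\Phi\le J^2,
\]
and that neither constant can be improved. Nestedness cannot be dropped: two families with the same latency--entropy trade-off can have values of $\Phi$ that differ by an unbounded factor (Proposition~\ref{prop:ensemble}).

Finally, we allow arbitrary lossless samplers, with any stochastic drafts and any verification rule. If the drafters do not determine the target distribution, the optimal speed is given to first order by the same formula, with $h(S)$ replaced by the expected KL divergence $h(S)-\mu$ (Theorem~\ref{th:stochastic}).

The proofs rest on one constraint. At every call, the remaining entropy of all tokens that have been drafted but not yet verified must fit into $\log P$ nats. A drafter call lowers the entropy of these tokens and so makes room for new ones. Each row of $A$ records the constraint for one call.

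\section{Related Work}

\paragraph{Speculative Decoding.}
Tree-shaped drafts are used by \citet{miao2023} and \citet{li2024}, among others. \citet{spector2023} and \citet{chen2024} accelerate the drafter with a still cheaper model, an idea that our algorithm also uses. \citet{wang2025} give a criterion for inserting a model into a chain of drafters. \citet{mohri2025} compute the latency of a recursive algorithm with linear drafts, and optimize its hierarchy and parameters in polynomial time. \citet{lee2026} choose the size of a tree from measured costs. These works optimize within a given design, whereas our lower bounds apply to every algorithm in our model.

\paragraph{Theoretical Analysis of Speculative Decoding.}
The closest work is \citet{pankratov2025}. From it we take the capacity model, the i.i.d.\ assumption and the rule of selecting the most probable nodes. \citet{kobus2025} relate optimal draft trees to the codes of \citet{tunstall1967}, and stochastic drafting to channel simulation. \citet{pan2026} proves that the tree of a drafter's $P$ likeliest prefixes accepts, to first order, $\log P$ divided by the cross-entropy, also for dependent text. Pan also gives the first-order KL upper bound for lossless verifiers when target distributions are fresh at each prefix. These rates count target calls. To our knowledge, the optimal coefficient of $\log P$ was not known once drafter calls are charged, even for one drafter.

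\paragraph{Branching Random Walks and Other Tools.}
We use the branching random walk (BRW) of log-probabilities, as \citet{pankratov2025} do, and a standard second-moment computation for it \citep{shi2015}. Our lower bound on $\Phi$ adapts an idea from inventory theory, where peak storage is bounded below by average storage \citep{anily1991,gallego1996}. Square-root allocations across levels are familiar from lot sizing \citep{maxwell1985} and multilevel Monte Carlo \citep{giles2008}. The averaging step in our upper bound on $\Phi$ is a form of Little's law. For stochastic drafting we use exponential races, following \citet{li2018} and \citet{kobus2025}, together with the rank bound of \citet{li2021}.

\section{Model}

The vocabulary $\V$ has $V$ tokens, with $2\le V<\infty$. The \emph{token tree} $\U$ consists of all finite token sequences, and the children of $u$ are the nodes $ux$ for $x\in\V$. Logarithms are natural.

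\begin{definition}[Model Family]
A model family consists of drafters $M_1,\dots,M_{k-1}$ and a target $M_k$. Each node $u$ has a \textbf{label} $(Z_1(u),\dots,Z_{k-1}(u),p_u,X_u)$.
\begin{itemize}
\item $Z_j(u)$ is the output of $M_j$ at $u$. It may be any random vector.
\item $p_u$ is the target's next-token distribution. The token $X_u$ has conditional law $p_u$ given the rest of the label.
\item A call to $M_j$ submits at most $P$ nodes. For each of them it returns $Z_j(u)$ if $j<k$, and $(p_u,X_u)$ if $j=k$.
\item A non-root node may be submitted to a model only if its parent is submitted to that model in the same call or an earlier one.
\end{itemize}
\end{definition}

The target's text is the \emph{spine} $w_0,w_1,\dots$, where $w_0$ is the root and $w_{i+1}=w_iX_{w_i}$. The task is to output $w_N$. This is the setting of deterministic drafting: the verifier samples each token with private randomness, and the draft has to contain the result. We also allow the algorithm coins of its own. Section~\ref{sec:stochastic} treats the weaker requirement of matching only the distribution.

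\subsection{Timing Model}

\begin{assumption}[Timing]\label{as:time}
(a) A call to $M_j$ takes time $c_j>0$, and $c_k=T$. (b) Calls are sequential. (c) All other computation is free, and the algorithm knows the law of the labels.
\end{assumption}

Write $c_{\min}=\min_jc_j$. Let $\Time_N$ be the time spent on $N$ tokens, and define
\[
\speed(P)=\limsup_{N\to\infty}\frac{N}{\inf\E[\Time_N]},
\]
where the infimum is over all algorithms that are correct with probability one. The speedup over ordinary decoding is $T\cdot\speed(P)$. Constants hidden in $O(1)$ depend on the model family, but not on $P$ or $N$.

As in \citet{pankratov2025}, we require that $w_0,\dots,w_{N-1}$ all be submitted to the target. This does not affect our theorems. Any algorithm can comply with $\lceil N/P\rceil$ further calls, and adding $T/P$ to the time per token changes a speed of order $\log P$ by $o(1)$.

\subsection{The Bounds for Deterministic Drafting}

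For $S\subseteq\{1,\dots,k-1\}$, define
\[
q_u^S(x)=\Pr[X_u=x\mid Z_j(u),\,j\in S],\qquad h(S)=\E[-\log q_u^S(X_u)].
\]
The function $h$ is non-increasing in $S$. Let $h_0=h(\emptyset)$, and write $q_u^*$ and $h_*$ for the case where $S$ contains all drafters. The expected entropy $\mu=\E[H(p_u)]$ of the target satisfies $\mu\le h_*$.

\begin{assumption}[I.i.d.\ Labels]\label{as:iid}
The labels of different nodes are i.i.d., and $h_*>0$.
\end{assumption}

The coordinates of one label may depend on each other arbitrarily. Since $h_*>0$,
\[
\rho:=\E\sum_x q_u^*(x)^2<1 .
\]

\paragraph{Schedules.}

\begin{definition}[Schedule]
A schedule is a word $a=(a_1,\dots,a_m)$ with $a_m=k$ and $1\le a_t<k$ for $t<m$. Its cost is $c(a)=\sum_tc_{a_t}$. For $s\le t$ put $S_{st}=\{a_s,\dots,a_{t-1}\}$, so that $S_{tt}=\emptyset$. Let $A$ be the lower triangular matrix with $A_{ts}=h(S_{st})$. The \textbf{yield} of $a$ is $y(a)=\one^\top A^{-1}\one$, and
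\[
\Phi=\Phi(h)=\inf_a\frac{c(a)}{y(a)}.
\]
\end{definition}

This definition and the next lemma apply to any positive non-increasing set function $h$.

\begin{lemma}\label{lem:yield}
(a) The vector $\ell=A^{-1}\one$ is nonnegative, and $1/h_0\le y(a)\le1/h_*$.

(b) Every $x\in\mathbb R^m$ satisfies
\[
y(a)\min_t(Ax)_t\le\sum_sx_s\le y(a)\max_t(Ax)_t .
\]

(c) We have $h_*T\le\Phi\le h_0T$, and $\Phi$ is attained by one of the finitely many schedules of cost at most $h_0T/h_*$.

(d) If $h'\le\alpha h$ for another such function $h'$, then $\Phi(h')\le\alpha\Phi(h)$.
\end{lemma}

\begin{proof}
(a) We have $\ell_1=1/h_0$. Subtracting consecutive rows of $A\ell=\one$ gives
\[
h_0\ell_{t+1}=\sum_{s\le t}(A_{ts}-A_{t+1,s})\ell_s .
\]
Since $S_{st}\subseteq S_{s,t+1}$, induction gives $\ell\ge0$. Hence $y(a)\ge\ell_1$, and the last row gives $1\ge h_*y(a)$.

(b) Let $\lambda$ solve $A^\top\lambda=\one$. Then $\lambda_m=1/h_0$ and $h_0\lambda_{s-1}=\sum_{t\ge s}(A_{ts}-A_{t,s-1})\lambda_t$. Since $S_{st}\subseteq S_{s-1,t}$, backward induction gives $\lambda\ge0$. The claim follows from $\sum_sx_s=\lambda^\top Ax$ and $\sum_t\lambda_t=y(a)$.

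(c) The schedule $(k)$ has ratio $h_0T$. By (a), every schedule has ratio at least $h_*c(a)\ge h_*T$.

(d) Since $\ell\ge0$, the matrix $A'$ of $h'$ satisfies $A'\ell\le\alpha\one$. Part (b), applied to $A'$ and $x=\ell$, gives $y(a)\le\alpha y'(a)$.
\end{proof}

\paragraph{Exploring the token tree.}
A node is \emph{touched} once it has been submitted to some model. The set of touched nodes is closed under taking parents. For the analysis we give the algorithm extra information, which it may ignore. A call to a drafter $M_j$ reveals $Z_j$ at \emph{every} touched node, and a call to the target reveals the whole label of every touched node. Let $\F_t$ consist of the algorithm's coins and everything revealed before call $t$. It determines whether call $t$ happens, which model is called, and on which nodes.

\begin{claim}\label{cl:fresh}
(a) Given $\F_t$, the labels are independent, and each has its original law conditioned on its revealed coordinates.

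(b) The times at which a node $u$ and its ancestors are first touched do not depend on the label of $u$.
\end{claim}

\begin{proof}
Part (a) follows by induction on the calls, because earlier information determines which coordinates a call reveals. For (b), the execution does not read the label of $u$ before it decides to touch $u$, and the ancestors of $u$ are touched no later than $u$.
\end{proof}

An \emph{iteration} consists of the calls up to and including the next target call. When an iteration starts, the first untouched spine node is known, and its whole subtree is untouched. By Claim~\ref{cl:fresh}, that subtree is a fresh copy of $\U$, independent of all labels outside it. In the rest of this subsection we regard that node as the root and consider only its subtree.

Number the calls of the iteration $1,\dots,m$. The models called form a schedule $a$, which may be random. Let $\Tree_t$ be the set of nodes touched in calls $1,\dots,t$, and let $B_t=\Tree_t\setminus\Tree_{t-1}$. Let $n_t$ be the number of spine nodes in $\Tree_t$, and let $L_t=n_t-n_{t-1}$, with $n_0=0$. The iteration advances by $n_m$ tokens.

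Just before call $t$, the drafters known at a node of $B_s$, for $s\le t$, are exactly those in $S_{st}$. Define
\[
\pi_t(v)=\Pr[v\text{ is on the spine}\mid\F_t].
\]
This is the product of the factors $q^S_u(x)$ along the path to $v$, where $S$ is the set of drafters known at $u$. The spine leaves $\Tree_t$ at the node $w_{n_t}$, whose surprisal is
\begin{equation}\label{eq:I}
I_t:=-\log\pi_t(w_{n_t})=\sum_{s\le t}\sum_{u\in B_s}\ind{u\text{ on the spine}}\,\bigl(-\log q_u^{S_{st}}(X_u)\bigr).
\end{equation}
Both bounds come from comparing $I_t$ with $\log P$.

\paragraph{A drafting strategy.}
Fix a schedule $a$ of length $m$, let $P\ge2m$, and put $P'=\lfloor P/(2m)\rfloor$. In every iteration, do the following for $t=1,\dots,m$.
\begin{enumerate}
\item Select the $P'$ nodes with the largest $\pi_t$, breaking ties by depth and then lexicographically. Add them to $\Tree_{t-1}$ to obtain $\Tree_t$.
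\item Call $M_{a_t}$ on all of $\Tree_t$, together with the spine nodes verified in the previous iteration.
\end{enumerate}
The selection is well defined because all but finitely many nodes use the distribution $q^\emptyset$, which is not a point mass. The selected set is closed under taking parents. The spine nodes in step 2 supply each model with its context, and each call has at most $2mP'\le P$ nodes. The strategy is deterministic. It does not need the extra information granted above, since it resubmits the whole tree in every call.

Let $\theta_t$ be the smallest value of $\pi_t$ among the $P'$ nodes selected for call $t$.

\begin{lemma}\label{lem:threshold}
With $C=8/(1-\rho)$, we have $\E[\log(1/\theta_t)]\ge\log(P'/C)-1$.
\end{lemma}

\begin{proof}
The schedule is fixed. By Claim~\ref{cl:fresh}(b), neither $\pi_t(u)$ nor the set of drafters known at $u$ depends on the label of $u$. Jensen's inequality gives $\E\sum_xq^S_u(x)^2\le\rho$ for every $S$. Hence, for $0<\theta\le1$,
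\begin{equation}\label{eq:contract}
\E\Bigl[\ind{\pi_t(u)\le\theta}\sum_x\pi_t(ux)^2\Bigr]\le\rho\,\E\bigl[\ind{\pi_t(u)\le\theta}\,\pi_t(u)^2\bigr].
\end{equation}
Let $G(\theta)=\E\sum_u\ind{\pi_t(u)\le\theta}\pi_t(u)^2$. Applying \eqref{eq:contract} with $\theta=1$, level by level, shows that $G(\theta)\le\sum_n\rho^n<\infty$.

The nodes counted in $G(\theta)$ whose parent is also counted contribute at most $\rho G(\theta)$. Among the other counted nodes, none is an ancestor of another. Their probabilities therefore sum to at most $1$, and they contribute at most $\theta$. Thus $G(\theta)\le\theta/(1-\rho)$.

The expected number of nodes with $\pi_t\in(2^{-j-1},2^{-j}]$ is then at most $4^{j+1}G(2^{-j})\le2^{j+2}/(1-\rho)$. Summing over $j\ge0$ with $2^{-j}\ge\theta$, the expected number with $\pi_t\ge\theta$ is at most $C/\theta$. Markov's inequality gives $\Pr[\theta_t\ge\theta]\le C/(\theta P')$. Hence $\Pr[\log(\theta_tP'/C)\ge z]\le e^{-z}$, and we integrate over $z\ge0$.
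\end{proof}

\begin{lemma}\label{lem:achieve}
The strategy satisfies $\E[n_m]\ge y(a)\bigl(\log(P'/C)-1\bigr)$.
\end{lemma}

\begin{proof}
The events $\{u\in B_s\}$ and $\{u\text{ on the spine}\}$ are determined by the labels of nodes other than $u$. Taking expectations in \eqref{eq:I} therefore gives
\[
\E[I_t]=\sum_{s\le t}A_{ts}\,\E[L_s].
\]
The node $w_{n_t}$ was not selected, so $I_t\ge\log(1/\theta_t)$. Now apply Lemma~\ref{lem:threshold}, and Lemma~\ref{lem:yield}(b) with $x_s=\E[L_s]$.
\end{proof}

\paragraph{Branching random walks and adaptive schedules.}
The last proof used a fixed schedule. A general algorithm may choose its next model after seeing that the drafters were unusually confident, and then the identity for $\E[I_t]$ fails. We show that this gains little, because such luck averages out over the branches of the tree.

Consider one iteration of an arbitrary algorithm. Condition on its coins, its past, and all labels outside the current subtree. Let $\Z$ be the $\sigma$-field of all drafter outputs in the subtree. Only drafters answer before call $m$, so $m$, $a$ and all the sets $B_s$ are $\Z$-measurable. Put $B_s=\emptyset$ for $s>m$, and define
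\[
\pi^*(u)=\Pr[u\text{ on the spine}\mid\Z],\qquad g^S(u)=\E[-\log q_u^S(X_u)\mid\Z].
\]
The first quantity is the product of the factors $q^*$ along the path to $u$. Thus $-\log\pi^*$ is a BRW, and $\E\sum_{|u|=n}\pi^*(u)^2=\rho^n$. The second depends only on the label of $u$ and has mean $h(S)$. Let
\[
F_{s,S}=\sum_{u\in B_s}\pi^*(u)\bigl(g^S(u)-h(S)\bigr).
\]

\begin{lemma}\label{lem:fluct}
For every $S$, we have $\sum_{s\ge1}\E[F_{s,S}^2]\le V/(1-\rho)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\operatorname{Var}(g^S(u))\le\E\sum_xq_u^S(x)\log^2q_u^S(x)\le V$.

Given $\F_s$, the finite set $B_s$ is fixed, and nothing has been revealed about its labels. Take distinct $u,v\in B_s$ with $|u|\le|v|$. The label of $v$ enters none of $\pi^*(u)$, $\pi^*(v)$ and $g^S(u)$. By Claim~\ref{cl:fresh}(a), the cross term for $u,v$ in $F_{s,S}^2$ has mean zero. The same independence, applied to the diagonal terms, gives
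\[
\E[F_{s,S}^2]\le V\,\E\sum_{u\in B_s}\pi^*(u)^2 .
\]
The sets $B_s$ are disjoint, so the sum over $s$ is at most $V\sum_{n\ge0}\rho^n$.
\end{proof}

\begin{lemma}\label{lem:converse}
There is a constant $K$, depending only on the model family, such that one iteration of any algorithm satisfies
\[
\E[n_m]\le\Bigl(\frac{\log P}{\Phi}+K\Bigr)\E[c(a)].
\]
\end{lemma}

\begin{proof}
We may assume $\E[m]<\infty$. Given $\F_t$ and $t\le m$, there are at most $VtP$ nodes at which the spine can leave $\Tree_t$. It leaves at such a node $v$ with probability $\pi_t(v)$. Therefore
\[
\Pr[I_t>\log(VtP)+z\mid\F_t]\le e^{-z}.
\]
It follows that $R:=\sum_{t\le m}(I_t-\log(VtP))^+$ has $\E[R]\le\E[m]$. For every $t\le m$ we have $I_t\le\log P+\log(Vm)+R$.

Let $x_s=\E[L_s\mid\Z]=\sum_{u\in B_s}\pi^*(u)$. Conditioning \eqref{eq:I} on $\Z$ gives, for $t\le m$,
\[
\E[I_t\mid\Z]=\sum_{s\le t}\sum_{u\in B_s}\pi^*(u)\,g^{S_{st}}(u)=(Ax)_t+\sum_{s\le t}F_{s,S_{st}} .
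\]
Put $F=\sum_{s\le m}\sum_S|F_{s,S}|$. Then
\[
\max_{t\le m}(Ax)_t\le\log P+\log(Vm)+\E[R\mid\Z]+F .
\]
Apply Lemma~\ref{lem:yield}(b) to the realized schedule. Using $y(a)\le c(a)/\Phi$ for the first term and $y(a)\le1/h_*$ for the others, we get
\[
\E[n_m\mid\Z]\le\frac{c(a)}{\Phi}\log P+\frac{\log(Vm)+\E[R\mid\Z]+F}{h_*}.
\]
Since $|z|\le1+z^2$, Lemma~\ref{lem:fluct} gives $\E[F]\le2^{k-1}\bigl(\E[m]+V/(1-\rho)\bigr)$. As $m\ge1$, the expectation of the last fraction is at most a constant times $\E[m]$. Finally, $m\le c(a)/c_{\min}$.
\end{proof}

\begin{theorem}[Speed Limit with Costly Drafters]\label{th:main}
Under Assumptions~\ref{as:time} and~\ref{as:iid}, there is a constant $K$ such that, for all $N$ and $P$, every algorithm that outputs and verifies the target's text satisfies
\[
\E[\Time_N]\ge\frac{N}{\log P/\Phi+K}.
\]
For large $P$, the deterministic strategy above, run with an optimal schedule, has speed at least $\log P/\Phi-O(1)$. Hence
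\[
\speed(P)=\frac{\log P}{\Phi}+O(1).
\]
\end{theorem}

\begin{proof}
Stop the execution once $w_0,\dots,w_{N-1}$ have all been submitted to the target. The advances of the iterations then sum to at least $N$. Whether the $i$-th iteration starts is determined by its past. Apply Lemma~\ref{lem:converse} to each iteration conditionally on its past, and sum over $i$. This gives $N\le(\log P/\Phi+K)\,\E[\Time_N]$.

For the strategy, each iteration costs $c(a)$, and the advances are i.i.d.\ and lie in $[1,P]$. By Wald's identity, $\E[\Time_N]\le c(a)(N+P)/\E[n_m]$. An optimal schedule does not depend on $P$, so Lemma~\ref{lem:achieve} gives $\E[n_m]/c(a)\ge\log P/\Phi-O(1)$.
\end{proof}

\subsection{The Bounds for Nested Drafters}

We now estimate $\Phi$ when each drafter makes the cheaper ones redundant.

\begin{definition}[Nested Family]
A family is nested if $c_1<\dots<c_k$ and $h(S)$ depends only on $\max S$. In that case write $h_j=h(\{j\})$ for $1\le j<k$, and set $c_0=0$ and $h_k=0$. Define
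\[
J=\sum\sqrt{\Delta c\,\Delta h},
\]
where the sum is over the edges of the lower convex hull of $(c_0,h_0),\dots,(c_k,h_k)$, and $\Delta c$ and $\Delta h$ are the width and the drop of an edge.
\end{definition}

Every sequence $\log V\ge h_0\ge\dots\ge h_{k-1}>0$ occurs in some nested family. Let $X$ have entropy $h_0$, and let $U$ be an independent uniform variable on $[0,1]$. Let $Z_j=X$ if $U>h_j/h_0$, and let $Z_j$ be blank otherwise. Taking $p=q^*$ makes the last drafter perfect, with $\mu=h_{k-1}$.

Put $d_j=h_{j-1}-h_j$ and $e_j=c_j-c_{j-1}$ for $1\le j\le k$. For a nested family,
\begin{equation}\label{eq:layers}
A_{ts}=\sum_{j=1}^kd_j\,\ind{a_s,\dots,a_{t-1}<j},\qquad c_i=\sum_{j\le i}e_j .
\end{equation}

\paragraph{Upper bound.}
A memoryless random schedule attains the ratio $J^2$ exactly.

\begin{lemma}\label{lem:upper}
Every nested family has $\Phi\le J^2$.
\end{lemma}

\begin{proof}
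Discard the drafters that are not vertices of the hull. This preserves $J$ and cannot decrease $\Phi$. The ratios $d_j/e_j$ are now positive and decreasing. Let $r_j$ be proportional to $\sqrt{d_j/e_j}$, with $r_1=1$. Draw letters independently with $\Pr[a_t\ge j]=r_j$, and stop at the first letter $k$.

Summing the rows of $A\ell=\one$ gives $m=\sum_{s\le m}\ell_s\sum_{t=s}^mA_{ts}$. The letters $a_1,\dots,a_{s-1}$ determine both the event $\{s\le m\}$ and $\ell_s$. Given these letters and $s\le m$, the number of $t\in[s,m]$ with $a_s,\dots,a_{t-1}<j$ is geometric with mean $1/r_j$. By \eqref{eq:layers} and Wald's identity,
\[
\E[m]=\E[y(a)]\sum_j\frac{d_j}{r_j},\qquad\E[c(a)]=\E[m]\sum_je_jr_j .
\]
The product of the two sums is $J^2$, so $\E[c(a)]=J^2\,\E[y(a)]$. Every schedule has $c(a)\ge\Phi\,y(a)$, and the lemma follows.
\end{proof}

\paragraph{Lower bound.}

\begin{lemma}\label{lem:lower}
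Every nested family has $\Phi\ge J^2/2$.
\end{lemma}

\begin{proof}
Fix a schedule with yield $y$, and let $m_j$ be the number of its letters that are at least $j$. Then $m_1\ge\dots\ge m_k=1$ and $c(a)=\sum_je_jm_j$.

For each $j$, cut $\{1,\dots,m\}$ after every letter that is at least $j$. This gives $m_j$ runs. The $j$-th indicator in \eqref{eq:layers} equals one exactly when $s$ and $t$ lie in the same run. If the entries of $\ell$ in a run sum to $\sigma$, then $\sum_{s\le t}\ell_s\ell_t$ over that run is at least $\sigma^2/2$. The values $\sigma$ sum to $y$, so the Cauchy--Schwarz inequality gives
\[
y=\ell^\top A\ell\ge\sum_jd_j\frac{y^2}{2m_j}.
\]
Therefore
\begin{equation}\label{eq:product}
\frac{c(a)}{y}\ge\frac12\Bigl(\sum_je_jm_j\Bigr)\Bigl(\sum_j\frac{d_j}{m_j}\Bigr).
\end{equation}
Summation by parts gives
\[
\sum_j\frac{d_j}{m_j}=\frac{h_0}{m_1}+\sum_{j=1}^{k-1}h_j\Bigl(\frac1{m_{j+1}}-\frac1{m_j}\Bigr),
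\]
which is non-decreasing in each $h_j$. So \eqref{eq:product} remains true if we lower every point $(c_j,h_j)$ onto the hull. After this change $\sum_j\sqrt{e_jd_j}=J$, because subdividing an edge does not change its contribution. A second use of Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}[Square-Root Law]\label{th:nested}
Every nested family with $h_*>0$ satisfies $\frac12J^2\le\Phi\le J^2$. Neither constant can be improved.
\end{theorem}

\begin{proof}
The inequalities are Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For $k=1$ we have $\Phi=h_0T=J^2$.

For the constant $\frac12$, fix $k$ and take $e_j=Q^j$ and $d_j=Q^{-j}$, with $Q\to\infty$. All points lie on the hull, so $J=k$. Also $h_j\sim Q^{-j-1}$ for $j<k$.

A \emph{$j$-block} is a word whose last letter is $j$ and whose other letters are smaller. Define its matrix, cost and yield as for a schedule. The $k$-blocks are exactly the schedules. Given a $j$-block with $j<k$, cost $\kappa$ and yield $y$, concatenate $n$ copies and change the final letter to $j+1$. All matrix entries that link different copies equal $h_j$. Hence the solution of $A\ell=\one$ on the $i$-th copy is $(1-yh_j)^{i-1}$ times the solution for one copy. The new block has
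\begin{equation}\label{eq:block}
\text{cost }\ n\kappa+e_{j+1},\qquad\text{yield }\ \frac{1-(1-yh_j)^n}{h_j}.
\end{equation}

We build $j$-blocks whose yield is $\Theta(Q^j)$ and whose ratio of cost to yield tends to a limit $f_j$. The word $(1)$ gives $f_1=1$. Given such a $j$-block, we have $yh_j\to0$. Put $z=\sqrt{2/f_j}$ and take $n=\lceil z/(yh_j)\rceil$. By \eqref{eq:block}, the new yield is asymptotic to $(1-e^{-z})Q^{j+1}$, and
\[
f_{j+1}=\frac{zf_j+1}{1-e^{-z}}\ge f_j+1 .
\]
Use $(1-e^{-z})^{-1}=\frac12+\frac12\coth\frac z2\le\frac1z+\frac12+\frac z{12}$ and $z\le\sqrt2$. This gives $f_{j+1}\le f_j+\sqrt{2f_j}+1$, and hence
\[
\sqrt{f_{j+1}}\le\sqrt{f_j}+\frac1{\sqrt2}+\frac1{4\sqrt{f_j}} .
\]
Since $f_j\ge j$, we get $\sqrt{f_k}\le k/\sqrt2+O(\sqrt k)$. Thus $\limsup_{Q\to\infty}\Phi/J^2\le f_k/k^2\le\frac12+O(k^{-1/2})$.
\end{proof}

\subsection{The Bounds for Stochastic Drafting}\label{sec:stochastic}

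\paragraph{Model.}
Remove $X_u$ from the labels, so that a target call returns only $p_u$. A \emph{lossless sampler} is any randomized algorithm whose $N$ output tokens have the target's distribution, conditionally on all labels. It may postpone every decision about its output until its last call. As before, the proper prefixes of the output must be submitted to the target. Let $\speed_{\mathrm{st}}(P)$ be the optimal speed of lossless samplers. Define
\[
D(S)=\E\bigl[\mathrm{KL}(p_u\,\|\,q_u^S)\bigr]=h(S)-\mu,\qquad D_*=h_*-\mu .
\]

\begin{assumption}[Imperfect Drafters]\label{as:kl}
$D_*>0$. That is, the drafters together do not determine $p_u$.
\end{assumption}

Without this assumption one can sample from the drafters alone and confirm the result with $\lceil N/P\rceil$ target calls.

\paragraph{Upper bound.}

\begin{lemma}\label{lem:st-upper}
$\speed_{\mathrm{st}}(P)\le(1+o(1))\log P/\Phi(D)$.
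\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,\frac12)$. Let $Y_1,\dots,Y_N$ be the output. For the analysis, extend it to an infinite sequence by sampling from the target, and let $w_i=Y_1\cdots Y_i$. By losslessness, the pairs (label of $w_i$, $Y_{i+1}$) are i.i.d. So for each $S$ the variables
\[
\xi_i^S=\log\frac{p_{w_i}(Y_{i+1})}{q^S_{w_i}(Y_{i+1})}
\]
are i.i.d., with mean $D(S)$ and $\E[e^{-\xi_i^S}]\le1$. Define
\[
W_i=\max_S\ \sup_{n\ge0}\ \sum_{j=i}^{i+n-1}\bigl((1-\varepsilon)D(S)-\xi_j^S\bigr)\ \ge0 .
\]
Each summand $\zeta$ has negative mean and $\E[e^\zeta]<\infty$, so $\E[e^{\eta\zeta}]<1$ for small $\eta>0$. Bounding the supremum by a geometric series gives $\E[e^{\eta W_0}]<\infty$. We can therefore fix $z\ge0$, independent of $P$ and $N$, with $k\,\E[(W_0-z)^+]\le\varepsilon D_*$.

We grant the same extra information as before, but now work in the whole tree. For any call $t$, let $B_t$ be the set of nodes it touches for the first time. Define, with $0/0=0$,
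\[
\Lambda_t(v)=\prod_{ux\text{ a prefix of }v}\frac{p_u(x)}{\E[p_u(x)\mid\F_t]},\qquad
R_t=\log^+\Bigl(\frac1{VP}\sum_{u\in B_t}\sum_{x\in\V}\Lambda_t(ux)\Bigr).
\]
Claim~\ref{cl:fresh}(a) gives $\E[\Lambda_t(v)\mid\F_t]\le1$. Since $|B_t|\le P$, we get $\E[R_t\mid\F_t]\le1$.

Consider one iteration, with calls $1,\dots,m$, schedule $a$, and matrix $A$ built from $D$. Let $n_t$ count the touched nodes among $w_0,\dots,w_{N-1}$ after call $t$. Let $n_0$ be the count at the start of the iteration, and let $L_t=n_t-n_{t-1}$. If $L_t>0$, then $w_{n_t}$ is a child of a node of $B_t$. Nodes touched in earlier iterations contribute factors equal to one to $\Lambda_t(w_{n_t})$. Hence
\[
\sum_{s\le t}\ \sum_{n_{s-1}\le i<n_s}\xi_i^{S_{st}}=\log\Lambda_t(w_{n_t})\le\log(VP)+R_t .
\]
The sets $S_{st}$ shrink as $s$ grows. The left side therefore splits into at most $k$ sums over intervals of positions, each with a single set $S$. By the definition of $W_i$,
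\[
(1-\varepsilon)(AL)_t\le\log(VP)+kz+\sum_{s\le m}R_s+k\sum_{n_0\le i<n_m}(W_i-z)^+ .
\]
The same bound holds when $L_t=0$, since then $(AL)_t\le(AL)_{t-1}$, with $(AL)_0:=0$.

Apply Lemma~\ref{lem:yield}(b). Use $y(a)\le c(a)/\Phi(D)$ for the first two terms, and $y(a)\le1/D_*$ for the others. Sum over all iterations and take expectations. There are at most $\Time_N/c_{\min}$ calls, so
\[
(1-\varepsilon)N\le\E[\Time_N]\Bigl(\frac{\log(VP)+kz}{\Phi(D)}+\frac1{D_*c_{\min}}\Bigr)+\varepsilon N .
\]
Let $N\to\infty$, then $P\to\infty$, then $\varepsilon\to0$.
\end{proof}

\paragraph{Lower bound.}

\begin{lemma}\label{lem:st-lower}
$\speed_{\mathrm{st}}(P)\ge(1-o(1))\log P/\Phi(D)$.
\end{lemma}

\begin{proof}
We reduce to Theorem~\ref{th:main} by treating $b$ tokens as one. Let $u$ be a node whose depth is a multiple of $b$. Its \emph{cell} consists of the nodes $ux$ with $|x|<b$, of which there are fewer than $V^b$. For $x\in\V^b$, let $\mathbf p_u(x)$ and $\mathbf q_u^S(x)$ be the products of the factors $p$ and $q^S$ along the path from $u$ to $ux$.

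The sampler draws independent rate-one exponential variables $E_{u,x}$. At $u$ it continues with the \emph{winner}
\[
\mathbf X_u=\arg\min_xE_{u,x}/\mathbf p_u(x).
\]
Given the labels, the winners are independent with laws $\mathbf p_u$, so the sampler is lossless.

Let $K_u^S$ be the rank of the winner when $\V^b$ is sorted by $E_{u,x}/\mathbf q_u^S(x)$, with ties broken in a fixed order. Write $\Lambda=\mathbf p_u(\mathbf X_u)/\mathbf q^S_u(\mathbf X_u)$. Then $\E[\log\Lambda]=bD(S)$ and $\E[1/\Lambda]\le1$. By Claim~\ref{cl:rank} in Appendix~\ref{app:rank} and Jensen's inequality,
\[
\E[\log K_u^S]\le\E[\log(1+\Lambda)]=bD(S)+\E[\log(1+1/\Lambda)]\le bD(S)+\log2 .
\]
Compare the law of $K^S_u$ with the distribution proportional to $1/i$ on $\{1,\dots,V^b\}$. For any $\varepsilon>0$ and all large enough $b$, this gives
\[
H(K_u^S)\le bD(S)+\log(2+2b\log V)\le(1+\varepsilon)\,bD(S)\quad\text{for all }S .
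\]

Now define a model family on the tree of cells. Name the children of $u$ by their ranks in the ordering for $S=\emptyset$. This renaming depends only on the exponential variables at $u$, so the labels of the cells remain i.i.d. The token of the cell is $K_u^\emptyset$, and its target distribution is the point mass at that token. The output of drafter $j$ consists of the variables $E_{u,x}$ and the values of $Z_j$ on the cell. A call on $\lfloor P/V^b\rfloor$ cells can be carried out by one ordinary call.

Let $\tilde h$ be the entropy function of this family. Given the outputs of the drafters in $S$, the rank $K_u^S$ determines the token. Hence $\tilde h(S)\le H(K_u^S)\le(1+\varepsilon)bD(S)$. Also $\tilde h_*>0$. Otherwise the winner would be a function of the exponential variables and the drafter outputs. Its conditional law $\mathbf p_u$ would then be a function of the drafter outputs, contrary to Assumption~\ref{as:kl}.

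Lemma~\ref{lem:yield}(d) gives $\Phi(\tilde h)\le(1+\varepsilon)b\,\Phi(D)$. Each step in the tree of cells produces $b$ tokens. By Theorem~\ref{th:main}, the sampler has speed at least $\log P/((1+\varepsilon)\Phi(D))-O(1)$, where the constant depends on $b$. Let $P\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Speed Limit for Lossless Samplers]\label{th:stochastic}
Under Assumptions~\ref{as:time}, \ref{as:iid} and~\ref{as:kl},
\[
\speed_{\mathrm{st}}(P)=(1+o(1))\frac{\log P}{\Phi(D)}\qquad\text{as }P\to\infty .
\]
For a nested family, $\frac12J_D^2\le\Phi(D)\le J_D^2$, where $J_D$ is computed from the points $(c_j,h_j-\mu)$ for $0\le j<k$, together with $(T,0)$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:st-upper} and~\ref{lem:st-lower}. The proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower} use only the latencies and the set function, so they apply to $D$.
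\end{proof}

\section{Examples}

The examples in this section are computed from the formulas above. All concern deterministic drafting.

\paragraph{One drafter.}

\begin{corollary}\label{cor:one}
For a single drafter with latency $c$ and conditional entropy $h_1>0$,
\[
\Phi=h_1\min_{r\in\{0,1,2,\dots\}}\frac{T+rc}{1-(1-h_1/h_0)^{r+1}} .
\]
\end{corollary}

\begin{proof}
With $r$ drafter calls, $A$ has $h_0$ on the diagonal and $h_1$ below it. Hence $\ell_t=(1-h_1/h_0)^{t-1}/h_0$ for $1\le t\le r+1$, and we sum over $t$.
\end{proof}

A number of drafter calls per verification that does not depend on $P$ is thus enough to reach the optimal speed up to $O(1)$.

\paragraph{Comparison with a free drafter.}
Suppose the drafter is perfect, so $h_1=\mu$, and suppose $\mu<h_0$. As $c\to0$, Corollary~\ref{cor:one} gives $\Phi\to\mu T$, the coefficient of \citet{pankratov2025}. For every $c>0$ it gives $\Phi>\mu T$.

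The gap has no universal bound. A schedule with $r$ drafter calls has yield at most $(r+1)/h_0$, so for $c\le T$,
\[
\frac{\Phi}{\mu T}\ge\frac cT\cdot\frac{h_0}{\mu}.
\]
For any fixed ratio $c/T$, the right side tends to infinity as $\mu/h_0\to0$. A small ratio $c/T$ is therefore not enough to make drafting negligible. It has to be small compared with $\mu/h_0$.

For a numerical illustration, take $\mu=0.153$, the mean that \citet{pankratov2025} report for Llama 3.3 70B, and the hypothetical values $h_0=7$ and $c=T/20$. The minimum is at $r=35$, and $\Phi\approx5.0\,\mu T$. This compares coefficients of $\log P$ and is not a prediction for small $P$.

\paragraph{Drafters that are not nested.}

\begin{proposition}\label{prop:ensemble}
For every $n$ there are two model families with the same target and the following properties. In both, the least conditional entropy obtainable at a node in drafter time $j\in\{0,\dots,n\}$ is $h_0/(j+1)$. As $n\to\infty$, the first has $\Phi\le(2+o(1))h_0\log n$, and the second has $\Phi\ge(\frac12-o(1))h_0\log^2n$.
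\end{proposition}

\begin{proof}
Let $X$ be a uniform bit, and let $U$ be an independent uniform variable on $[0,1]$. The first family has $n$ drafters of latency $1$. Given $U$, each independently outputs $X$ with probability $U$, and a blank otherwise. The target has $p=q^*$ and $T=n+1$. Any $s$ drafters are all blank with probability $1/(s+1)$, so $h(S)=h_0/(|S|+1)$.

Call each drafter once and then the target. This schedule costs $2n+1$ and has $A_{ts}=h_0/(t-s+1)$. Lemma~\ref{lem:yield}(b) with $x=\one$ gives
\[
y\ge\frac{n+1}{h_0(1+\log(n+1))},
\]
which proves the first bound.

In the second family, drafter $j$ has latency $j$ and returns the outputs of the first $j$ drafters above. This family is nested, with $h_j=h_0/(j+1)$ for $j\le n$. These points lie on a convex curve. The line through $(j-1,h_{j-1})$ and $(j,h_j)$ reaches zero at $2j$, so the segment between them lies on the hull whenever $2j\le n+1$. Hence
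\[
J\ge\sum_{1\le j\le n/2}\sqrt{\frac{h_0}{j(j+1)}}=(1-o(1))\sqrt{h_0}\,\log n,
\]
and Lemma~\ref{lem:lower} gives the second bound.
\end{proof}

\section{Discussion}

Charging for drafter calls strengthens the runtime lower bound of \citet{pankratov2025} by the factor $\Phi/(\mu T)$ as $P\to\infty$. Theorem~\ref{th:main} shows that, under our assumptions, no further improvement is possible beyond an additive constant in the speed. The logarithmic dependence on $P$ is unchanged, and selecting the most probable nodes remains a good rule at every call. The new feature is that all models share one budget of $\log P$ nats for unverified text.

This sharing explains the square root. In a nested family, a token occupies part of the budget while it waits for a more accurate model. Calling that model more often frees the budget sooner but takes more time. Balancing the two effects makes the levels combine through the square of a sum of square roots. In the example from Theorem~\ref{th:nested}, each level has $\Delta c\,\Delta h=1$, and $k$ levels together cost about $k^2/2$.

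Lemma~\ref{lem:upper} also gives a simple design rule for nested families. Keep the models on the convex hull. Call models of level at least $j$ with frequency proportional to the square root of the absolute slope of the $j$-th edge. The resulting ratio of cost to yield is within a factor of two of the optimum.

\section{Limitations}

\paragraph{I.i.d.\ Assumption.}
Labels at different prefixes are independent, so a call teaches the algorithm nothing about nodes it has not submitted. Real models give related outputs on related prefixes. Our model also excludes drafters that read the target's hidden states, and drafters that predict many positions from one node.

\paragraph{Timing Model.}
Calls do not overlap, latencies are constant, and all models have the same capacity. Computing the distributions $q^S$ and selecting nodes are free. These last two conventions make the runtime lower bounds stronger, but a practical version of the algorithms would have to pay for both.

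\paragraph{Asymptotic Regime.}
The family is fixed while $P$ grows. The additive constant in Theorem~\ref{th:main} depends on the family and may dominate at capacities used today. Theorem~\ref{th:stochastic} identifies only the leading term, and its sampler is meant as a proof of achievability. We report no experiments.

\section{LLM Use}

This paper, including its proofs, was written by an LLM. The proofs have not been machine-checked.

\appendix

\section{Rank bound}\label{app:rank}

The following is a finite form of a bound of \citet{li2021}. We include a proof for completeness.

\begin{claim}\label{cl:rank}
Let $p$ and $q$ be distributions on a finite set, with $q(x)>0$ whenever $p(x)>0$. Let $E_x$ be independent rate-one exponential variables, and let $X=\arg\min_xE_x/p(x)$. Let $K$ be the rank of $X$ in increasing order of $E_x/q(x)$. Then $X$ has law $p$, and
\[
\E[K\mid X=x]\le1+\frac{p(x)}{q(x)}\qquad\text{whenever }p(x)>0 .
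\]
\end{claim}

\begin{proof}
The minimum $\tau=\min_xE_x/p(x)$ is a rate-one exponential variable. It is independent of $X$, which has law $p$. Condition on $X=x$ and on $\tau$. By memorylessness, each $x'\ne x$ has $E_{x'}=\tau p(x')+E'_{x'}$, where $E'_{x'}$ is a rate-one exponential variable. The element $x'$ can precede $x$ only if
\[
E'_{x'}\le\tau\,q(x')\,p(x)/q(x),
\]
and the probability of this event is at most its right side. Sum over $x'$ and use $\E[\tau]=1$.
\end{proof}

\end{document}
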